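# Counterfactual Regret Minimization without Regret Minimizers: Average Convergence at Fixed Learning Rates in Two-Player Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequence-form replicator dynamics apply selection at each information set and never reduce its intensity. Counterfactual regret minimization (CFR) is local in the same way, but its guarantee assumes local learners with vanishing regret, which fixed-intensity selection does not provide. We show that convergence can be proved without this assumption. In every finite two-player zero-sum game with perfect recall, CFR with simultaneous updates drives the exploitability of the average strategies to zero when each information set uses exponential weights at any fixed rate, or any other fixed continuous, strongly convex regularizer. The rate is polynomial, with an exponent inversely proportional to the number of sequences, and it holds almost surely under bounded unbiased sampling. With exact values, convergence also holds with no regularizer if ties are broken in a fixed order. This extends Robinson's theorem on fictitious play to CFR; unlike her theorem, it fails under arbitrary tie-breaking and under alternating updates. We further show that the increasing exponentials are the only continuous positive fitness functions that work in every such game. Finally, we determine all fully mixed local rules that are unaffected by splitting a decision into two stages.

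**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Replicator dynamics; counterfactual regret; fictitious play; extensive-form games; sequence form

## 1. INTRODUCTION

Evolutionary dynamics and regret minimization both move probability toward actions that have done well. They differ in one basic respect. A regret minimizer responds less and less to each new observation, or has its learning rate tuned to the horizon. A population responds with the same intensity in every generation.

Gatti, Panozzo and Restelli [10] introduced sequence-form replicator dynamics (SFRD) for games with imperfect information. Lanctot [16] observed that their discrete-time version is a form of counterfactual regret minimization (CFR) [27], with a Polynomial Weights learner [5] at each information set. He argued that the average strategies therefore approach equilibrium in two-player zero-sum games, and supported this with experiments. His regret bound, however, contains a term proportional to the learning rate, and this term need not vanish. The standard bound for CFR with exponential weights, the tabular form of Neural Replicator Dynamics [13], has the same defect at a fixed rate. The underlying question remains: can local selection of fixed intensity solve a game with imperfect information?

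For matrix games, an answer comes from fictitious play. Robinson [22] proved that best responding to the opponent's average play solves every zero-sum matrix game, although this rule can have linear regret. Shapiro [23] obtained the rate $O(T^{-1/(m+n-2)})$ for $m\times n$ games. The exponent must depend on the size under arbitrary tie-breaking [6], and no tie-breaking rule guarantees the exponent $1/2$ [26]. Convergence extends to approximate best responses [18, 25], which covers exponential weights at a fixed rate. Bailey and Piliouras [2] proved $O(\sqrt T)$ regret for fixed-step gradient descent in $2\times2$ games.

These results apply to algorithms that simulate a normal-form rule on the game tree [8, 12]. They do not apply to CFR. A CFR learner values an action by what the learners below it actually earned, so their regret is deducted from its score. If that regret grows linearly, a good action can look bad forever. Recent analyses of CFR in self-play [21, 24] concern variants of regret matching. Ju et al. [14] proposed CFR with unregularized best responses and appeal to approachability for its convergence. Our examples in Section 4 show that the convergence of this algorithm cannot follow from a guarantee for each learner separately.

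Our main result, Theorem 1, is a version of Robinson's theorem for CFR. It concerns finite two-player zero-sum games with perfect recall, and their polymatrix generalization, under simultaneous updates. Suppose each information set uses exponential weights at its own fixed rate, however large, or another fixed continuous, strongly convex regularizer. Then the average profile has exploitability

$$\tilde O\big(T^{-1/(6N+12)}\big),$$

where $N$ is the number of information set–action pairs. The same rate holds almost surely under bounded unbiased sampling. With exact values, unregularized learners that break ties in a fixed order also converge, at this rate if the game has rational data. To our knowledge, convergence to exact equilibrium had not been established for these forms of CFR. The rate is much slower than that of ordinary CFR; the point is that no schedule or tuning is required.

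The proof turns the weakness of these learners into a tool: they incur regret whenever they move. The zero-sum structure limits the regret incurred where play actually goes, so the realization plans must slow down. Against slowly changing opponents, regret then vanishes at every information set, including those their owner avoids.

Two further results complete the picture. Among continuous positive fitness functions, only the increasing exponentials give average convergence in all two-player zero-sum games (Theorem 2). In particular, the original discrete-time SFRD fails in $2\times2$ games. Also, no fully mixed rule that responds to counterfactual values has both of two invariances needed for agreement with its normal-form version (Theorem 3). Realization equivalence therefore offers no shortcut to the main result.

## 2. GAME THEORY BACKGROUND

We consider finite extensive-form games with perfect recall, players $1,\dots,n$, chance, and payoffs $u_i(z)\in[0,1]$ at terminal histories $z$. A **choice** is a pair $q=(I,a)$ of an information set and an action $a\in A(I)$. Let $N$ be the total number of choices, and $D$ the largest number of information sets of one player along a history. For convenience, each player $i$ is given an initial information set $I_i$ with a single action. These are not counted in $N$ or $D$.

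A **behavioral strategy** specifies a distribution $\sigma(I)$ at each information set. Its **realization plan** [15] assigns to $q$ the product $x(q)$ of the owner's action probabilities up to and including $q$. We put $x(I)=\sum_a x(I,a)$.

Let $succ(I,a)$ be the set of the owner's information sets at which $(I,a)$ is her most recent choice. Write $J\succ I$ if $J$ is reached from $I$ through one or more successors. Write $J\succeq I$ to include $J=I$, and $q\succeq I$ if $q$ is a choice at such a $J$. A **plan below $I$** is a realization plan $y$ on these choices with $y(I)=1$. Inner products with $y$ run over these choices.

The **exploitability** of a profile is

$$\operatorname{expl}(x)=\sum_i\Big(\max_{y}u_i(y,x_{-i})-u_i(x)\Big).$$

A game is **pairwise zero-sum** if $\sum_i u_i(z)$ is constant and $u_i(x)=\sum_{j\ne i}u_{ij}(x_i,x_j)$ for bilinear functions $u_{ij}$. This is the sequence-form analogue of a zero-sum polymatrix game [4]. Every two-player constant-sum game belongs to this class, and we call such games zero-sum.

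Let $\pi_{-i}(z)$ be the probability contributed to $z$ by chance and the opponents of $i$. For a choice $q$ of player $i$, let $g(q)$ be the sum of $\pi_{-i}(z)u_i(z)$ over the terminal histories in which $q$ is her last choice. The vector $g$ is a Lipschitz function of $x$. The **counterfactual values** are

$$v(I,a)=g(I,a)+\sum_{J\in succ(I,a)}v(J),\qquad v(I)=\sum_a\sigma(I,a)v(I,a). \tag{1}$$

For any plan $y$ below $I$ we have $\langle y,g\rangle\in[0,1]$, and this equals $v(I)$ when $y$ is induced by $\sigma$. For a plan below $I_i$, we have $\langle y,g\rangle=u_i(y,x_{-i})$.

### 2.1 Sequence-Form Replicator Dynamics

Discrete-time SFRD multiplies $x(q)$ by the owner's payoff conditional on playing to make choice $q$, divided by her overall payoff. Superscripts denote rounds. In behavioral terms, the update is

$$\sigma^{t+1}(I,a)\propto\sigma^t(I,a)\,\big(b^t(I)+v^t(I,a)\big). \tag{2}$$

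Here $b^t(I)$ does not depend on $a$. It collects the payoff from histories that miss $I$, together with any constant added to all payoffs.

Replacing the last factor by its exponential at rate $\eta_I>0$ cancels $b^t(I)$ and gives **exponential weights**:

$$\sigma^{t+1}(I,a)\propto\sigma^t(I,a)\,e^{\eta_Iv^t(I,a)}. \tag{3}$$

### 2.2 CFR with Fixed Learners

In round $t$, each information set observes a vector $\hat v^t(I,\cdot)$, and then all of them update simultaneously. Feedback is **exact** if $\hat v^t=v^t$. It is **sampled** if $|\hat v^t(I,a)|\le B$ for a constant $B\ge1$ and the conditional expectation of $\hat v^t$ given the past is $v^t$. Chance sampling and external sampling [17] are examples. Exact feedback is the special case $B=1$, $\hat v=v$, and we always use it at the sets $I_i$.

The **score** of a choice is $S^t(I,a)=\sum_{s=1}^t\hat v^s(I,a)$. We consider two kinds of learner, each defined for $t\ge0$.

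A **regularized leader** plays

$$\sigma^{t+1}(I)=\arg\max_p\ \big\{\langle p,S^t(I,\cdot)\rangle-h_I(p)\big\},$$

where $h_I$ is continuous and strongly convex on the simplex and does not depend on $t$. Equation 3, from any fully mixed start, is the case $h_I(p)=\eta_I^{-1}\sum_ap_a\ln(p_a/\sigma^1(I,a))$.

A **pure leader** plays an action of highest score, breaking ties by a fixed order on $A(I)$.

Both can suffer linear regret against an adversary. We study three settings.

- **(S1)** All learners are regularized leaders. Feedback is exact or sampled.
- **(S2)** All learners are pure leaders. Feedback is exact or sampled, and every observed value is an integer multiple of a fixed $\gamma>0$. With exact feedback, this holds whenever payoffs and chance probabilities are rational.
- **(S3)** All learners are pure leaders and feedback is exact.

The average profile is $\bar x^T=\frac1T\sum_{t=1}^Tx^t$.

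## 3. SELECTION AT FIXED INTENSITY

We first prove the convergence theorem. We then show that exponential fitness is necessary, and finally turn to realization equivalence.

### 3.1 Convergence of the Average Strategies

All norms are $\ell_1$ norms. In the lemmas, constants hidden by $O(\cdot)$ depend only on the game, the learners and $B$.

Put $\hat v^t(I)=\sum_a\sigma^t(I,a)\hat v^t(I,a)$ and define

$$V^t(I)=\sum_{s=1}^t\hat v^s(I),\qquad m^t(I)=\max_aS^t(I,a),$$

$$R^t(I)=m^t(I)-V^t(I),\qquad d^t(I,a)=m^t(I)-S^t(I,a).$$

Thus $R^t(I)$ is the observed **regret** at $I$. We call $d^t(q)\ge0$ the **deficit** of $q$. It changes by at most $2B$ per round. Also define

$$G^t(I,a)=S^t(I,a)-\sum_{J\in succ(I,a)}V^t(J).$$

Fix a horizon $T$. Let $\kappa\ge1$ be an integer such that, for all $0\le r<s\le T$ and all $I,a$,

$$\Big|\sum_{t=r+1}^s(\hat v^t-v^t)(I,a)\Big|\le\kappa\sqrt{s-r},\qquad \Big|\sum_{t=r+1}^s(\hat v^t-v^t)(I)\Big|\le\kappa\sqrt{s-r}. \tag{4}$$

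With exact feedback, take $\kappa=1$. With sampled feedback, the summands are bounded martingale differences. Azuma's inequality and a union bound then give (4) with $\kappa=O(\sqrt{\log T})$, except with probability $T^{-2}$. By the Borel–Cantelli lemma, this holds almost surely for all large $T$. From here on the argument is deterministic. Equations 1 and 4 give

$$\Big\|G^s-G^r-\sum_{t=r+1}^sg^t\Big\|=O(\kappa\sqrt{s-r}). \tag{5}$$

The first lemma says that the learners are nearly greedy and pay for movement with regret. Related lower bounds on the regret of regularized leaders appear in [11].

**Lemma 1.** *There is a constant $c\ge1$ such that, for every $I$ and all $0\le r\le s$,*

$$\sum_a\sigma^{r+1}(I,a)\,d^r(I,a)\le c,\qquad R^s(I)-R^r(I)\ge-c, \tag{6}$$

$$\sum_{t=r+1}^s\|\sigma^{t+1}(I)-\sigma^t(I)\|^2\le\varepsilon(s-r)+C\big(c+R^s(I)-R^r(I)\big). \tag{7}$$

*In (S1) and (S2), inequality (7) holds with $\varepsilon=0$ and some constant $C$. In (S3), it holds for every $\varepsilon>0$ with some $C=C(\varepsilon)$.*

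*Proof.* We suppress $I$. For a regularized leader, take $c\ge\max h-\min h$. Comparing $\sigma^{r+1}$ with an action of highest score gives the first inequality in (6). Let $\Phi^t=\max_p\{\langle p,S^t\rangle-h(p)\}$, and let $\mu$ be the modulus of strong convexity. Then

$$\Phi^t\ge\langle\sigma^t,S^t\rangle-h(\sigma^t)+\tfrac\mu2\|\sigma^{t+1}-\sigma^t\|^2=\Phi^{t-1}+\langle\sigma^t,\hat v^t\rangle+\tfrac\mu2\|\sigma^{t+1}-\sigma^t\|^2 .$$

Sum over $t$ and use $m^t-\Phi^t\in[\min h,\max h]$. This gives (7) with $\varepsilon=0$ and $C=2/\mu$, and hence the rest of (6).

For a pure leader, let $a_t$ be the action played in round $t$. Its deficit at time $t-1$ is zero, and

$$R^t-R^{t-1}=S^t(a_{t+1})-S^t(a_t)\ge0.$$

This proves (6). The increment is strictly positive whenever $a_{t+1}$ comes after $a_t$ in the fixed order. The left side of (7) is four times the number of switches, meaning indices $t$ with $a_{t+1}\ne a_t$.

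Among any $|A|$ successive switches, at least one moves later in the order. In (S2), such a switch increases $R$ by at least $\gamma$. There are therefore at most $|A|(1+(R^s-R^r)/\gamma)$ switches.

In (S3), every profile played is pure, so only finitely many values are ever observed. Fix an integer $L$ and divide the indices $r<t\le s$ into consecutive stretches of length $L$, the last possibly shorter. If a stretch contains at least $|A|$ switches, some action is left and then returned to. That is, $a_t=a_{t'}$ with at least one switch among $t,\dots,t'-1$, all in the stretch. One of these switches moves later in the order, so

$$0<R^{t'-1}-R^{t-1}=\sum_{\tau=t}^{t'-1}\big(v^\tau(a_t)-v^\tau(a_\tau)\big).$$

This is a sum of at most $L$ numbers from a finite set. It is therefore at least some $\gamma_L>0$. The number of switches is thus at most

$$|A|\Big(1+\frac{s-r}L\Big)+\frac{L}{\gamma_L}(R^s-R^r).$$

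Taking $L\ge4|A|/\varepsilon$ gives (7). □

Next we record the regret decomposition of [7, 27] as an identity, keeping the deficits that are usually discarded.

**Lemma 2.** *For every plan $y$ below $I$ and every $t$,*

$$\langle y,G^t\rangle-V^t(I)=\sum_{J\succeq I}y(J)R^t(J)-\sum_{q\succeq I}y(q)d^t(q). \tag{8}$$

*Proof.* We have $y(J')=y(J,a)$ for $J'\in succ(J,a)$, and $y(I)=1$. So the left side equals

$$\sum_{J\succeq I}\sum_a y(J,a)\big(S^t(J,a)-V^t(J)\big).$$

Now substitute $S^t(J,a)-V^t(J)=R^t(J)-d^t(J,a)$. □

To use (8), we need time intervals on which each deficit either stays large or ends near where it began. The next lemma constructs them by adapting the induction in Robinson's proof [22]. It does not involve a game.

Let $\theta,M$ be positive integers. Let $\delta_1,\dots,\delta_N$ be nonnegative functions of integer time that change by at most 1 per step. Call an index $j$ **active** on $[r,s]$ if $\delta_j(t)<\theta$ for some $t\in[r,s]$, and put

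$$\operatorname{cost}(r,s)=\frac\theta M+\sum_{j\text{ active on }[r,s]}|\delta_j(s)-\delta_j(r)| .$$

A subdivision cuts an interval at integer times, so adjacent pieces share an endpoint.

**Lemma 3.** *An interval of length at most $\theta M^k$ with at most $k$ active indices has a subdivision of total cost at most $c_k\theta M^{k-1}$, where $c_0=1$ and $c_k=2c_{k-1}+2k+1$.*

*Proof.* For $k=0$, use a single piece. For $k\ge1$, put $\ell=\theta M^{k-1}$. Call a time in the interval *tight* if $\delta_j\le2\ell$ at that time for every index $j$ active on the interval.

If there are tight times, make one piece from the first to the last, omitting it if they coincide. Its cost is at most $\theta/M+2k\ell\le(2k+1)\ell$.

What remains is at most two intervals of total length at most $M\ell$. Cut them into at most $M+1\le2M$ blocks of positive length at most $\ell$. Each block contains a time that is not tight. At that time some previously active index has $\delta_j>2\ell$, and hence $\delta_j>\ell\ge\theta$ throughout the block.

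Each block therefore has at most $k-1$ active indices. By induction, it has a subdivision of cost at most $c_{k-1}\ell/M$. The total cost is at most $(2k+1+2c_{k-1})\ell$. □

We can now show that play slows down. Define the **variation**

$$\Gamma_T=\sum_{t=1}^T\|g^{t+1}-g^t\|.$$

**Lemma 4.** *Suppose the game is pairwise zero-sum and $T\ge\kappa^2$. Let $M=\lceil(T/\kappa^2)^{1/(N+2)}\rceil$, and let $\varepsilon,C$ be as in (7). Then*

$$\Gamma_T=O\Big(T\big(\sqrt\varepsilon+\sqrt{C/M}\big)\Big).$$

*Proof.* Put $\theta=\kappa^2M^2$, so that $T\le\theta M^N\le2^{N+2}T$. Apply Lemma 3 to the functions $d^t(q)/(2B)$. This gives a subdivision of $[0,T]$ of total cost $O(T/M)$.

Fix a piece $[r,s]$ of length $\lambda$. Let $\bar x$ be the average of $x^{r+1},\dots,x^s$, and let $\Delta$ denote the change from time $r$ to time $s$. Apply (8) with $I=I_i$ and $y=\bar x_i$, take the change, and sum over players. By (5), the left side is

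$$\sum_{t=r+1}^s\sum_i\big(u_i(\bar x_i,x^t_{-i})-u_i(x^t)\big)+O(\kappa\sqrt\lambda).$$

The double sum vanishes. Indeed, the pairwise form gives $\sum_tu_i(\bar x_i,x^t_{-i})=\lambda u_i(\bar x)$, and the total payoff is the same at every profile. Hence

$$\sum_J\bar x(J)\,\Delta R(J)=\sum_q\bar x(q)\,\Delta d(q)+O(\kappa\sqrt\lambda). \tag{9}$$

The active choices contribute at most $2B\operatorname{cost}(r,s)$ to the right side. For an inactive choice $q$, (6) gives $x^t(q)\le\sigma^t(q)\le c/(2B\theta)$ for $r<t\le s$. Since $|\Delta d(q)|\le2B\lambda$, it contributes at most $c\lambda/\theta\le c\lambda/M$. The choices at the sets $I_i$ have zero deficit.

Also $\kappa\sqrt\lambda\le\theta/M+\lambda/M$ and $1\le\theta/M$. It follows that

$$\sum_J\bar x(J)\big(c+\Delta R(J)\big)=O\big(\operatorname{cost}(r,s)+\lambda/M\big).$$

By (6), every term on the left is nonnegative, so each obeys this bound. The Cauchy–Schwarz inequality, the bound $x^t(J)^2\le x^t(J)$, and (7) now give

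$$\begin{aligned}
\sum_{t=r+1}^sx^t(J)\,\|\sigma^{t+1}(J)-\sigma^t(J)\|
&\le\sqrt{\lambda\,\bar x(J)\,\big(\varepsilon\lambda+C(c+\Delta R(J))\big)}\\
&\le\sqrt\varepsilon\,\lambda+O\Big(\sqrt{C\lambda\big(\operatorname{cost}(r,s)+\lambda/M\big)}\Big).
\end{aligned}$$

Summing over the pieces and using Cauchy–Schwarz again yields

$$\sum_{t=1}^Tx^t(J)\,\|\sigma^{t+1}(J)-\sigma^t(J)\|=O\Big(T\big(\sqrt\varepsilon+\sqrt{C/M}\big)\Big).$$

Finally,

$$|x^{t+1}(J,a)-x^t(J,a)|\le|x^{t+1}(J)-x^t(J)|+x^t(J)\,|\sigma^{t+1}(J,a)-\sigma^t(J,a)|.$$

Induction down the tree gives the same bound for $\sum_t\|x^{t+1}-x^t\|$. The claim follows because $g$ is Lipschitz in $x$. □

The argument so far says nothing about a learner whose owner rarely plays to reach it. Such a learner still matters, because its regret may be the very reason it is avoided. The next lemma handles all learners. It holds in any game, and it extends to trees the fact that fictitious play has little regret when switches are infrequent [9, 20].

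**Lemma 5.** *For every $I$ and every integer $2\le\ell\le T$,*

$$|R^T(I)|=O\Big(\big(\kappa T/\sqrt\ell+\ell\,\Gamma_T\big)\log^D\ell\Big).$$

*Proof.* Regret at the sets $I_i$ is zero, so consider the original information sets. Fix a block $[r,s]\subseteq[0,T]$ of length at most $\ell$, and put

$$Z=\kappa\sqrt\ell+\sum_{t=r+1}^s\|g^t-g^{r+1}\|.$$

Let the height $k$ of $I$ be the largest number of information sets in a successor chain starting at $I$. We show by induction on $k$ that

$$|R^t(I)-R^r(I)|=O(Z\log^k\ell)\qquad(r\le t\le s). \tag{10}$$

Write $E=Z\log^{k-1}\ell$. By the induction hypothesis, the regret at each $J\succ I$ changes by $O(E)$ within the block. For $k=1$ there are no such $J$.

For each plan $y$ below $I$, define an affine function of a real variable:

$$f_y(\tau)=\langle y,G^r\rangle+(\tau-r)\langle y,g^{r+1}\rangle-\sum_{J\succ I}y(J)R^r(J).$$

Let $\psi=\max_yf_y$. The maximum is attained at pure plans. So $\psi$ is convex and piecewise affine, with $O(1)$ breakpoints and slopes in $[0,1]$. By (5), (8) and the induction hypothesis,

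$$f_y(t)=m^t(I)-\sum_{q\succeq I}y(q)d^t(q)+O(E)$$

for all integers $t\in[r,s]$, uniformly in $y$. Deficits are nonnegative, and some pure plan uses only choices with zero deficit. Therefore

$$\psi(t)=m^t(I)+O(E). \tag{11}$$

For $r<t\le s$, let $y^t$ be the plan below $I$ induced by $\sigma^t$. By (6), $\sum_qy^t(q)d^{t-1}(q)=O(1)$. Thus $\psi-f_{y^t}$ is nonnegative everywhere and is $O(E)$ at $t-1$.

Let $\rho_t$ be the distance from $t-1$ to the nearest breakpoint of $\psi$, with $\rho_t=\infty$ if there is none. If $\rho_t\ge1$, then $\psi-f_{y^t}$ is affine and nonnegative within distance $\rho_t$ of $t-1$. Its slope there has absolute value $O(E/\rho_t)$. If $\rho_t<1$, we use only that the slopes of $\psi$ and $f_{y^t}$ lie in $[0,1]$. In both cases,

$$\big|\psi(t)-\psi(t-1)-\langle y^t,g^{r+1}\rangle\big|=O\big(E/\max\{1,\rho_t\}\big).$$

Each breakpoint contributes a harmonic sum, so these errors total $O(E\log\ell)$ over the block. Replacing $\langle y^t,g^{r+1}\rangle$ by $\langle y^t,g^t\rangle=v^t(I)$, and then by $\hat v^t(I)$, changes each partial sum by $O(Z)$. Hence

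$$\psi(t)-\psi(r)=V^t(I)-V^r(I)+O(E\log\ell).$$

Together with (11), this proves (10).

Now cut $[0,T]$ into $\lceil T/\ell\rceil$ blocks of length at most $\ell$. Their values of $Z$ sum to at most $2\kappa T/\sqrt\ell+\ell\,\Gamma_T$. Adding (10) over the blocks completes the proof. □

These lemmas combine to give the main theorem.

**Theorem 1.** *Consider CFR with simultaneous updates in a finite pairwise zero-sum game with perfect recall, in particular in any finite two-player zero-sum game with perfect recall. In settings (S1) and (S2),*

$$\operatorname{expl}(\bar x^T)=O\big(T^{-1/(6N+12)}\log^{D+1}T\big),$$

*almost surely if feedback is sampled. The hidden constant depends on the game, the learners, $B$ and, in (S2), $\gamma$. In setting (S3), $\operatorname{expl}(\bar x^T)\to0$. In each setting, the same conclusion holds for $|R^T(I)|/T$ at every information set.*

*Proof.* In (S1) and (S2), Lemma 4 gives $\Gamma_T=O(T/\sqrt M)$. For large $T$, apply Lemma 5 with $\ell=\lceil M^{1/3}\rceil$ to obtain

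$$|R^T(I)|/T=O\big(\kappa M^{-1/6}\log^DT\big).$$

Since $M\ge(T/\kappa^2)^{1/(N+2)}$ and $\kappa^2=O(\log T)$, this is within the stated bound.

In (S3), $\kappa=1$. For each fixed $\varepsilon>0$, Lemma 4 gives $\limsup_T\Gamma_T/T=O(\sqrt\varepsilon)$, so $\Gamma_T=o(T)$. For each fixed $\ell$, Lemma 5 then gives $\limsup_T|R^T(I)|/T=O(\ell^{-1/2}\log^D\ell)$. Letting $\ell\to\infty$ shows that $R^T(I)=o(T)$.

It remains to bound exploitability. By (5), (8) and $d^T\ge0$, every plan $y$ of player $i$ satisfies

$$T\,u_i(y,\bar x^T_{-i})-\sum_{t=1}^Tu_i(x^t)\le\sum_J|R^T(J)|+O(\kappa\sqrt T).$$

Maximize over $y$ and sum over $i$. Because the total payoff is constant, the left side becomes $T\operatorname{expl}(\bar x^T)$. □

### 3.2 Only Exponential Fitness Works

Given a continuous **fitness function** $f:[0,1]\to(0,\infty)$, consider the rule

$$\sigma^{t+1}(I,a)\propto\sigma^t(I,a)\,f\big(v^t(I,a)\big), \tag{12}$$

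started from the uniform strategy at every information set.

**Theorem 2.** *Rule (12) satisfies $\operatorname{expl}(\bar x^T)\to0$ in every finite two-player zero-sum game with perfect recall if and only if $f(v)=\alpha e^{\eta v}$ for some $\alpha,\eta>0$.*

*Proof.* Sufficiency follows from Theorem 1. For necessity, put $\varphi=\ln f$. A player choosing between two sure payoffs must come to favor the larger one, so $\varphi$ is strictly increasing.

Fix $a\in(0,1)$. Consider the matrix game in which player 1 receives

$$\begin{pmatrix}a&0\\0&1\end{pmatrix}$$

and player 2 receives one minus this amount. In the unique equilibrium, both players use their first action with probability $z=1/(1+a)$. Let $x,y$ be their current probabilities of the first action, and $p,q$ the corresponding log-odds. The update is

$$p'=p+F(q),\qquad q'=q-K(p),$$

where $F(q)=\varphi(ay)-\varphi(1-y)$ and $K(p)=\varphi(x)-\varphi(1-ax)$. Both functions are bounded, continuous and strictly increasing. Both vanish at the equilibrium log-odds $p^*\ne0$.

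We use an energy argument of the kind in [1]. The function

$$H(p,q)=\int_{p^*}^pK+\int_{p^*}^qF$$

is strictly convex, has compact sublevel sets, and is minimized at the unique rest point. Each step is orthogonal to $\nabla H$, so $H$ strictly increases at every other point. If $H$ stayed bounded along the orbit, a limit point would have zero increment and would be the rest point. This is impossible because the orbit starts at $(0,0)$. Hence $|p^t|+|q^t|\to\infty$.

Fix $\beta$ and $L$. If $t$ is large and $|q^t|\le\beta$, then $p$ remains large in absolute value, with constant sign, for the next $L$ rounds. During those rounds $q$ moves monotonically with steps bounded away from zero. So $|q|\le\beta$ in only $O(1+\beta)$ of them. As $L$ is arbitrary, the rounds with $|q^t|\le\beta$ have density zero. Thus $y^t$ is near 0 or 1 in almost all rounds, and

$$\frac{p^{T+1}}T=\frac1T\sum_{t=1}^TF(q^t)=\bar y^T\big(\varphi(a)-\varphi(0)\big)+(1-\bar y^T)\big(\varphi(0)-\varphi(1)\big)+o(1).$$

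If exploitability vanishes, then $\bar x^T,\bar y^T\to z$. This forces $p^T=o(T)$. Otherwise, for infinitely many $T$, the probability $x^t$ would stay near a single endpoint for $\Omega(T)$ rounds after $T$, and its average could not converge to $z$. Passing to the limit gives

$$\varphi(a)-\varphi(0)=a\big(\varphi(1)-\varphi(0)\big). \tag{13}$$

Since $a$ was arbitrary, $\varphi$ is affine with positive slope. □

In these matrix games, SFRD with payoffs shifted by $b>0$ is rule (12) with $f(v)=b+v$. Strict concavity of the logarithm makes (13) false for every $a\in(0,1)$, so its averages do not converge to equilibrium. For $b\ge1$, the learning-rate condition of [16, Theorem 5] holds in every round. That condition therefore does not ensure convergence. Replacing (2) by (3) does, at every rate.

### 3.3 Realization Equivalence

One might hope to prove convergence by identifying a local dynamic with its normal-form counterpart. We show that, for fully mixed rules, this route is closed in discrete time.

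A **local rule** receives a finite action set $A$ and, for each action, a prior weight $\mu_a>0$ and a value history $v_a\in[0,1]^{t-1}$. It returns a fully mixed distribution $\sigma^t$ and does not depend on the names of the actions. It may use the time and the whole history in any way.

If CFR with a local rule is to agree with the same rule on the reduced normal form, against arbitrary opponents, two properties are needed.

- **Split invariance.** Replace a nonempty group $A'\subseteq A$ by one action of weight $\sum_{a\in A'}\mu_a$, followed by a second copy of the rule on $A'$. In each round, the value of the new action is the expected value earned by the second copy. The resulting distribution on $A$ is always unchanged.
- **Shift invariance.** For histories in $[0,\frac12]^{t-1}$, adding the same sequence in $[0,\frac12]^{t-1}$ to all of them leaves the output unchanged. This is needed because normal-form payoffs include histories that miss the information set.

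**Theorem 3.** *A local rule is split invariant if and only if $\sigma^t(a)\propto\mu_aF_t(v_a)$ for positive functions of the form*

$$F_t(v)=c_t+\sum_{s<t}k_{t,s}\,F_s(v)\,v^s, \tag{14}$$

*where $c_t,k_{t,s}$ are real constants and $F_s$ uses the first $s-1$ entries of $v$. If the rule is also shift invariant, it ignores all values.*

*Proof.* Suppose the rule is split invariant, and fix $t$. Grouping two actions shows that their odds depend only on their own weights and histories. As in Luce's choice axiom [19], comparing with a fixed reference action gives $\sigma^t(a)\propto\Phi_t(\mu_a,v_a)$ for a positive function $\Phi_t$.

Now group two actions with data $(\mu,v)$ and $(\mu',v')$. Let $w$ be the value history of the group. Its odds against the reference action give

$$\Phi_t(\mu+\mu',w)=\Phi_t(\mu,v)+\Phi_t(\mu',v').$$

When $v=v'$, we have $w=v$. So $\Phi_t(\cdot,v)$ is positive and additive, and hence $\Phi_t(\mu,v)=\mu F_t(v)$. For $\mu+\mu'=1$, we obtain at every time $s$

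$$F_s(w)=\mu F_s(v)+\mu'F_s(v'),\qquad F_s(w)w^s=\mu F_s(v)v^s+\mu'F_s(v')v'^s .$$

The map $\zeta(v)=(F_s(v)v^s)_{s<t}$ is injective, since the entries of $v$ can be recovered in order. The two identities show that its image is convex and that $F_t\circ\zeta^{-1}$ is affine on that image. This is (14).

Conversely, suppose (14) holds, and let a group $A'$ have weight $\mu$ and value history $w$. If $\mu F_s(w)=\sum_{a\in A'}\mu_aF_s(v_a)$ for all $s<t$, then also $\mu F_s(w)w^s=\sum_{a\in A'}\mu_aF_s(v_a)v_a^s$. Equation 14 then gives the first identity at time $t$. By induction, the rule is split invariant.

Finally, suppose the rule is also shift invariant, and let $t$ be the first time at which $F_t$ is not constant. Then $F_t(v)=c_t+\langle k,v\rangle$ for some $k\ne0$. Choose $v\in[0,\frac12]^{t-1}$ with $\langle k,v\rangle\ne0$. Shifting the histories $0$ and $v$ by $v$ gives $F_t(0)F_t(2v)=F_t(v)^2$. This says $\langle k,v\rangle^2=0$, a contradiction. □

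Equation 14 has the form of a population renewal equation, in which births may be delayed. The choice $c_t=1$, $k_{t,s}=\eta$ gives $F_t(v)=\prod_{s<t}(1+\eta v^s)$, which is Polynomial Weights. Linear fitness thus respects the splitting of decisions, while exponential fitness gives convergence. No rule of the form (12) has both properties, since exponential weights are shift invariant and respond to values.

## 4. EXAMPLES

Robinson's theorem allows arbitrary tie-breaking, and it allows the players to update in turn. One small game shows that neither freedom carries over to CFR with pure leaders.

Player 2 hides a coin showing H or T. Without seeing it, player 1 chooses Out and receives $1/3$, or chooses In and then guesses the coin. A correct guess pays 1 and a wrong guess pays 0. The value of the game is $1/2$, and no optimal strategy uses Out. Feedback is exact. Player 1 breaks ties in favor of Out and of guessing H.

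### 4.1 Arbitrary Tie-Breaking

While player 1 stays Out, the two actions of player 2 have equal scores. Let player 2 break these ties by playing T, H, T, H, and so on. The guessing learner then plays H, T, H, T, and is wrong in every round. The score of In stays at zero, so player 1 chooses Out forever and earns $1/3$. Here player 2 moves without incurring regret, which is what (7) excludes.

### 4.2 Alternating Updates

Now let player 2 always break ties in favor of T, but use the alternating schedule common in CFR implementations [3]. Player 1 updates from $(x_1^t,x_2^t)$, and then player 2 updates from $(x_1^{t+1},x_2^t)$. The table lists the play in each round and the score differences after both updates.

| Round | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Entry | Out | Out | In | Out | Out | In |
| Guess | H | T | T | T | H | H |
| Coin | T | T | H | H | H | T |
| In minus Out | −1/3 | 1/3 | 0 | −1/3 | 1/3 | 0 |
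| Guess H minus guess T | −1 | −2 | −1 | 0 | 1 | 0 |
| Coin H minus coin T | 0 | 1 | 1 | 1 | 0 | 0 |

All differences return to zero, so the play has period six. The limiting average strategy of player 1 chooses Out with probability $2/3$. Against a fair coin it earns $7/18<1/2$.

## 5. CONCLUSION AND FUTURE WORK

We have shown that local selection of fixed intensity can solve two-player zero-sum games with perfect recall on average. Under simultaneous updates, CFR converges with exponential weights at any fixed rates, with other fixed regularized leaders, and with pure leaders that see exact values and break ties in a fixed order. Among continuous positive fitness functions, exactly the increasing exponentials have this property. The result cannot be obtained through realization equivalence with the same fully mixed rule on the normal form.

We do not claim that the exponent $1/(6N+12)$ is optimal, and the best rate for exponential weights is not settled here. Our alternation example uses pure leaders, so the corresponding question for regularized leaders is also left open. With more than two players, Theorem 1 requires pairwise interactions and does not account for the multiplayer Kuhn poker experiments of [16]. Lemma 5 does hold there, so with exact feedback, vanishing regret would follow from a proof that $\Gamma_T=o(T)$.
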